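# Cardinality Matching Inequalities for the Single-Source Un-capacitated Facility Location Problem: Two Counterexamples and a Corrected Facet Theorem

Claude

*Autonomous unpublished manuscript*

Murthy [8] studies an extended formulation of un-capacitated facility location whose variables record how many of the $n$ jobs each of the $m$ agents serves. His paper asserts that the Complete $p$-Agent Cardinality Matching ($p$-ACM) inequality is a facet of the associated polytope. It also asserts that the $p$-ACM and trivial inequalities describe this polytope completely. We show that both assertions are false. For $m\ge3$, and $n=12$ or $n\ge24$, we give a facet that cannot be written with 0-1 coefficients on the assignment variables. For every admissible choice of parameters with $p\ge3$, we show that the Complete $p$-ACM inequality is not a facet. We then strengthen that inequality explicitly. An elementary exchange argument proves that the strengthened inequality is a facet when $p\ge3$, $m\ge p+2$, every partitioning cardinality exceeds $2^p$, and $n$ exceeds the sum of these cardinalities.

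Keywords: Integer Programming, Facility Location, Valid Inequalities, Facets.

## 1. Introduction

An instance of the Single-Source Un-capacitated Facility Location Problem (SSUFLP) has a set $M$ of $m$ agents (facilities) and a set $N$ of $n$ jobs (customers). Every job must go to one agent, and the sum of the opening and service costs is to be minimized. The usual formulation has a variable for each agent and for each agent-job pair. Murthy [8] splits these variables according to the number of jobs the agent serves. He makes two main claims about the resulting integer hull $H$.

* **Facet claim** ([8, Theorem 3.1]). The Complete $p$-ACM inequality defines a non-trivial facet of $H$.
* **Completeness claim** ([8, Sections 1.2, 2.2 and 4.0]). Every non-trivial facet of $H$ can be written with 0-1 coefficients on the assignment variables. Moreover, the $p$-ACM inequalities, which have such coefficients, describe $H$ together with the trivial inequalities.

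Neither claim holds, so neither admits a proof, simpler or otherwise. We refute both, and give a short proof of a corrected facet claim under stronger hypotheses.

### 1.1 Literature Review

Facets for the usual formulation were studied by Cornuéjols and Thizy [3], Cho et al. [2] and Galli et al. [5]. Gouveia and Saldanha-da-Gama [7] indexed location variables by cardinality. Murthy and Ransbotham [9] and Di Francesco et al. [4] indexed the assignment variables in this way too, and [4] treats Cardinality Matching inequalities on two agents. The closest work is [8], to which the $p$-ACM inequalities and the notion of a hidden assignment are due. We know of no earlier correction of it.

Our counterexample to completeness borrows the idea that subadditive functions generate facets. This goes back to Gomory [6]; see Aráoz et al. [1] for knapsack polyhedra and Shlyk [11] for integer partitions. The function we use is the symmetric case of Gomory's mixed-integer function. Our facet proofs follow the standard indirect method [10].

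### 1.2 Contributions of this Paper

Section 2 refutes the completeness claim for $m\ge3$, and $n=12$ or $n\ge24$. It also shows that no fixed bound on integer assignment coefficients suffices for all $n$. Section 3.1 shows that the Complete $p$-ACM inequality, $p\ge3$, is never a facet. Section 3.2 repairs it and proves that the result is a facet, assuming $m\ge p+2$, partitioning cardinalities above $2^p$, and $n$ above their sum. We use no result of [8], and we never need the dimension of $H$.

## 2.0 The Extended Formulation of SSUFLP and its Polytope

Let $y_{ik}=1$ if agent $i$ serves exactly $k$ jobs, $1\le k\le n$. Let $z_{ijk}=1$ if, in addition, $j$ is one of those jobs. The polytope $H$ is the convex hull of the binary solutions of

$$\sum_{i,k}z_{ijk}=1\qquad (j\in N),\tag{1}$$

$$z_{ijk}\le y_{ik}\quad(k<n),\qquad z_{ijn}=y_{in}\qquad(i\in M,\ j\in N),\tag{2}$$

$$\sum_j z_{ijk}=k\,y_{ik}\qquad(i\in M,\ 1\le k\le n),\tag{3}$$

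$$\sum_{k<n}y_{ik}+\sum_{i'\in M}y_{i'n}\le1\qquad(i\in M).\tag{4}$$

These solutions correspond exactly to the maps $N\to M$, which we call *assignments*. The *load* $k_i$ of agent $i$ is the number of jobs it serves, and the agent is *open* if $k_i\ge1$. The vector of loads is the *profile*. A *cell* is a pair $(i,k)$ with $1\le k\le n$. The cells of a profile are the pairs $(i,k_i)$ of its open agents.

### 2.1 Trivial Inequalities and a Facet Criterion

The *trivial* inequalities are non-negativity and the inequalities in (2) and (4). The *slack* of an inequality is its right-hand side minus its left-hand side. An assignment is *tight* if the slack is zero.

**Lemma 2.1** Let a valid inequality with slack $s$ be tight at some, but not all, assignments. It defines a facet if and only if every affine function vanishing at the tight assignments is a multiple of $s$ on $H$. In particular, inequalities defining the same facet have proportional slacks.

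**Proof:** The affine functions on $H$ that vanish on a non-empty face $G$ form a vector space of dimension $\dim H-\dim G$. □

### 2.2 Non-trivial Facets without 0-1 Coefficients

Fix a job $j^*$ and an integer $q\ge1$. Let $\varphi(k)$ be the distance from $k$ to the nearest multiple of $2q$, and put $w(k)=\varphi(k)+\varphi(n-k)$.

**Theorem 2.1** If $m\ge3$ and $n\ge4q$, the following inequality defines a facet of $H$:

$$\sum_{i,k}w(k)\,z_{ij^*k}\le\sum_{i,k}\varphi(k)\,y_{ik}.\tag{5}$$

**Proof:** If $j^*$ is assigned to $i^*$, the slack is

$$s=\sum_{i\ne i^*}\varphi(k_i)-\varphi\Big(\sum_{i\ne i^*}k_i\Big).$$

This is non-negative by the triangle inequality. It is zero when at most two agents are open. It is positive for the loads $(n-2q,q,q)$ with $j^*$ at the first agent.

Let $F$ be an affine function vanishing at the tight assignments. Write $F=\sum_i g_i(S_i)$, where $S_i$ is the set of jobs of agent $i$ and $g_i(\emptyset)=0$. A constant term can be absorbed because $\sum_i|S_i|=n$. Assignments with at most two open agents give $g_i(S)=-g_{i'}(N-S)$ for all $S$ and all $i\ne i'$. Since $m\ge3$, all the $g_i$ equal one function $g$, and

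$$F=\sum_{i\ne i^*}g(S_i)-g\Big(\bigcup_{i\ne i^*}S_i\Big).$$

Only subsets of $N-j^*$ appear here. Subtracting an additive set function from $g$ leaves this expression unchanged, so we may assume that $g$ vanishes on singletons.

Suppose that $\varphi(a)+\varphi(b)=\varphi(a+b)$. Tight assignments with three open agents then give $g(A\cup B)=g(A)+g(B)$ for all disjoint $A,B\subseteq N-j^*$ of sizes $a,b$. Put $L=2q$, so that $|N-j^*|\ge2L-1$. We use three families of pairs $(a,b)$.

I) The pairs $(a,1)$ with $a<q$ show that $g$ vanishes on sets of size at most $q$.

II) The pair $(L,1)$ shows that two $L$-sets differing in one element have the same value. Hence $g$ is constant on $L$-sets. For $b<L$, two $b$-sets differing in one element lie in a common $(L+b)$-subset of $N-j^*$. The pair $(L,b)$ therefore shows that $g$ is constant on $b$-sets. Using $(L,b)$ for all $b$, induction shows that $g$ depends only on size, with $g(L+b)=g(L)+g(b)$.

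III) The pairs $(L-1,b)$ with $q<b\le L$ give $g(L-1)+g(b)=g(L)+g(b-1)$. So the difference $g(b)-g(b-1)$ has a constant value $\delta$ on this range.

Together these give $g(k)=\delta\,(k-\varphi(k))/2$ for $0\le k\le n-1$. Thus $F=-\delta s/2$, and Lemma 2.1 applies. □

**Corollary 2.1** Let $m\ge3$ and $n=4q+r$, where $r\ge0$ and $q\ge r+3$. If $\alpha z\le\beta y+\beta_0$ defines the facet (5) and $\alpha$ is integral, then

$$\max\alpha-\min\alpha\ge(q-r)/2>1.$$

Consequently, the completeness claim fails for $m\ge3$ whenever $n=12$ or $n\ge24$.

**Proof:** Exchanging two jobs leaves $y$ unchanged. It therefore changes the slack of $\alpha z\le\beta y+\beta_0$ by an integer of absolute value at most $2(\max\alpha-\min\alpha)$.

We have $w(q)=2q-r$, $w(q-1)=2q-r-2$ and $w(2q+r)=r$. Consider the profiles $(q,\,q-1,\,2q+r+1)$ and $(q,\,2q+r,\,q)$. In each, exchange $j^*$ at the first agent with a job at the second. The slack of (5) changes by $2$ and by $2(q-r)$, respectively. By Lemma 2.1, the corresponding changes for $\alpha z\le\beta y+\beta_0$ are non-zero integers in the same ratio. The second is thus at least $q-r$ in absolute value, which proves the bound.

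Every linear description of $H$ contains an inequality defining this facet. That inequality cannot be trivial, and it cannot have 0-1 coefficients on $z$. Finally, $q=\lfloor n/4\rfloor$ meets the hypothesis when $n=12$ or $n\ge24$. □

**Example 1.** Take $m=4$, $n=12$ and $q=3$. Assign $j^*$ and two other jobs to the cell $(1,3)$. For $i=2,3,4$, put $y_{i6}=1/2$, and put $z_{ij6}=1/3$ for each of the other nine jobs. This point satisfies (1)–(4), but (5) reads $6\le3$.

The same instance shows where the argument of [8] fails. Its equation (29) presumes that certain exchanges preserve tightness. With loads $(1,1,10)$, inequality (5) is tight when $j^*$ is at the third agent, and exchanging $j^*$ with a job served alone gives slack 2. □

## 3.0 $p$-Agent Cardinality Matching Inequalities

Fix $W=\{1,\dots,p\}\subseteq M$ with $p\ge3$, and call the other agents *outside* agents. Each $i\in W$ has a partitioning cardinality $t_i$, written $k(i)$ in [8]. Put $T=\sum_{i\in W}t_i$. All parameters admitted in [8] for the Complete inequality satisfy

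$$t_i\ge\lceil2^p/p\rceil\ge3,\qquad n\ge2^p,\qquad n\ge T-p+1,$$

and we assume these conditions throughout. An agent $i\in W$, or its cell, is *long* if its load is at least $t_i$, and *short* otherwise.

For $R\subseteq W$, define the *base loads* $\ell^R_i$ to be $t_i$ for $i\in R$, $1$ for $i\in W-R$, and $0$ for outside agents. Put $e(R)=n-\sum_i\ell_i^R$. An *$R$-profile* is a profile in which all of $W$ is open and $R$ is the set of long agents. In such a profile the *surpluses* $k_i-\ell_i^R$ are non-negative and sum to $e(R)$.

### 3.1 Complete $p$-Agent Cardinality Matching Inequalities

Choose distinct *special* jobs $j_R$, one for each $R\subseteq W$. All other jobs are *ordinary*. For $k<n$, the job $j_R$ is *hidden* at the cell $(i,k)$ in the following two cases:

a) $i\in W-R$ and $k<t_i$;

b) $i\notin W-R$ and $0\le k-\ell^R_i\le e(R)$, where the upper bound is waived if $R=W\cap\{i\}$.

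Nothing else is hidden. These are the rules (40)–(42) of [8], where our $j_R$ is the job with $W_q(j)=W-R$.

Put $\omega_i(0)=0$ and $\omega_i(n)=p-1$. For $1\le k<n$, put

$$\omega_i(k)=\max\{1,\,k-n+p\}\quad(i\in W),\qquad \omega_i(k)=\max\{0,\,k-n+p\}\quad(i\notin W).$$

The Complete $p$-ACM inequality [8, (43)] is

$$\sum_{j\text{ not hidden at }(i,k)}z_{ijk}\le\sum_{i,k}\big(k-\omega_i(k)\big)y_{ik}+p-1.\tag{6}$$

Suppose an assignment places $h$ jobs at cells where they are hidden, and put $\Omega=\sum_i\omega_i(k_i)$. The slack of (6) is then

$$s=h+p-1-\Omega.$$

Call a cell $(i,k)$ with $k<n$ *oversized* if $k>n-p+1$ for $i\in W$, or $k>n-p$ for $i\notin W$.

**Proposition 3.1** Every assignment has $\Omega\le p$. If $\Omega=p$ and $R$ is the set of long agents, then $j_R$ is hidden at every cell of the profile. Hence (6) is valid.

**Proof:** If one agent serves all jobs, then $\Omega=p-1$. Otherwise, if no cell is oversized, $\Omega$ counts the open agents of $W$. Then $\Omega=p$ means that the profile is an $R$-profile, and rules a) and b) apply at all its cells.

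Now let $(d,k)$ be oversized. The other agents share $n-k\le p-1$ jobs, so none of them is oversized. Thus $\Omega$ equals $k-n+p$ plus the number of open agents in $W-d$, which is at most $p$. Equality requires the other $n-k$ jobs to be served singly by agents of $W$. In that case $R=W\cap\{d\}$, and $j_R$ is again hidden at every cell. □

**Theorem 3.1** For every admissible choice of parameters with $p\ge3$, inequality (6) does not define a facet of $H$.

**Proof:** For $d\in W$, let $G_d$ be the face of $H$ on which $z_{d,j_\emptyset,n-1}=y_{d,n-1}$. An assignment outside $G_d$ gives $d$ every job except $j_\emptyset$. Then $j_\emptyset$ is hidden, because it is served alone. The job $j_{\{d\}}$ is also hidden, at $(d,n-1)$. So $h\ge2$ and $s\ge1$.

The face defined by (6) therefore lies in $G_1\cap G_2$. The assignment giving $j_\emptyset$ to agent 1 and all other jobs to agent 2 lies in $G_1$ but not in $G_2$. The symmetric assignment lies in $G_2$ but not in $G_1$. Hence $G_1\cap G_2\subsetneq G_1\subsetneq H$, and the face has codimension at least two. □

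**Example 2.** In [8, Example 3] we have $p=3$, $m=4$, $n=12$, $j_\emptyset=8$ and $j_{\{1\}}=5$. If agent 1 serves every job but job 8, the left-hand side of (6) is 10 and the right-hand side is at least 11. So $y_{1,11}-z_{1,8,11}$ can be added to the left-hand side. This hides a further assignment, a possibility that the lifting step in [8] does not consider. □

### 3.2 Strengthened $p$-Agent Cardinality Matching Inequalities

From now on we assume

$$p\ge3,\qquad m\ge p+2,\qquad t_i>2^p\ \ (i\in W),\qquad n>T.\tag{7}$$

For $d\in W$, put $K_d=n-p+3-\min_{i\in W-d}t_i$. Call the cell $(d,k)$ *heavy* if $K_d<k<n$. Since $n>T$, we have $K_d\ge t_d$ and $K_d>n/2$. So heavy cells are long, and the number $\chi$ of heavy cells in a profile is 0 or 1.

The *strengthened* inequality is obtained by adding

$$\sum_{(d,k)\text{ heavy}}\big(y_{dk}-z_{d,j_\emptyset,k}\big)\tag{8}$$

to the left-hand side of (6). It dominates (6), and its coefficients on $z$ are still 0 or 1. Denote its slack by $s'$. "Tight" now refers to $s'$.

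Call a job *invisible* at a cell if it is hidden there, or if it is $j_\emptyset$ and the cell is heavy. Otherwise call it *visible*. For an assignment, let $\eta_R$ be the indicator that $j_R$ is invisible at its own cell, reduced by $\chi$ when $R=\emptyset$. Then

$$s'=\sum_R\eta_R+p-1-\Omega.\tag{9}$$

**Proposition 3.2** If $d$ is at a heavy cell and another agent of $W$ is long, then $\Omega\le p-2$. Moreover, the strengthened inequality is valid.

**Proof:** Two long agents each serve at least $p$ jobs, so no cell is oversized. Together they serve at least $n-p+4$ jobs, so at most $p-2$ agents are open. This proves the first statement.

We have $s'=s$ unless some $d$ is at a heavy cell and does not serve $j_\emptyset$. In that case $s'=s-1$, and we need $s\ge1$. If another agent is long, this follows from $\Omega\le p-2$. If not, $j_\emptyset$ is hidden, which suffices when $\Omega<p$. When $\Omega=p$, the job $j_{\{d\}}$ is hidden as well, by Proposition 3.1. □

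To prove that we have a facet, we need tight assignments in which jobs can be exchanged freely.

**Definition 3.1** A *parking* of a profile places each special job that is visible at some cell of the profile in one such cell, and leaves a free place in every cell. The remaining jobs are ordinary or invisible throughout the profile. So all completions of a parking have the same slack. The profile is *flexible* if it has a parking and this slack is zero.

**Lemma 3.1** Let $R\subseteq W$ and $d\in M-(W-R)$. The following profiles are flexible.

* (A) An $R$-profile with $k_i>2^{i-1}$ for every $i\in W$.
* (B) An $R$-profile in which the agents other than $d$ have total surplus less than $2^p$.
* (C) A profile obtained from the base loads $\ell^R$ by closing some agents of $W-R$ and giving all remaining jobs to $d$, provided that either
  * (C1) $R=W\cap\{d\}$ and at least one agent of $W-R$ stays open, or
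  * (C2) $R\ne W\cap\{d\}$ and exactly one agent is closed.

**Proof:** In cases (A), (B) and (C1) we have $\Omega=p$, so $j_R$ is invisible throughout. If a heavy cell occurs, its agent is the only long one by Proposition 3.2, and $j_\emptyset$ is also invisible throughout. By (9), it suffices to park all the other special jobs. Each such job $j_{R'}$ is visible at every open agent of the symmetric difference $R\,\triangle\,R'$.

In case (A), park $j_{R'}$ at the largest element of $R\,\triangle\,R'$. Agent $i$ receives at most $2^{i-1}$ jobs, so it keeps a free place.

In cases (B) and (C1), park $j_{R'}$ at an agent of $R-R'$ if there is one. Otherwise $R'\supsetneq R$, and we park $j_{R'}$ at $d$. It is visible there because

$$k_d-\ell_d^{R'}=k_d-\ell_d^R>e(R)-2^p\ge e(R').$$

An agent of $R$ receives fewer than $2^p$ jobs, so it keeps a free place. If $d$ is an outside agent and $r=p-|R|\ge1$, then $d$ receives $2^r-1$ jobs. By (7), its load satisfies

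$$k_d>e(R)-2^p\ge1+(r-1)2^p\ge2^r-1.$$

So $d$ keeps a free place too.

In case (C2), some agent other than $d$ is long, and every long agent $i\ne d$ has load $t_i\le K_i$. Hence no cell is oversized and $\Omega=p-1$. By Proposition 3.2, no cell is heavy. Park the jobs $j_{R'}$ with $R'\ne R$ as in case (B). The surplus of $d$ is now $e(R)+1$, so $j_R$ is visible at $d$ and can take the additional place. The slack is zero by (9). □

Put $c_i=2^{i-1}+1$, and call $(i,1)$, $(i,c_i)$ and $(i,t_i)$ the *core cells* of $i\in W$. A *core profile* puts each agent of $W$ at a core cell and gives the remaining jobs to one outside agent. Since $\sum_{i\in W}(c_i-1)=2^p-1$, core profiles are flexible by (B).

**Lemma 3.2** Let $j_R$ be hidden at a cell $u=(d,k)$ that is not oversized, and let $o\ne d$ be an outside agent. There is a flexible $R$-profile containing $u$ in which all agents of $W-d$ are at core cells and all agents not in $W\cup\{d,o\}$ are closed. It stays flexible if one job is moved from $d$ to another agent, as long as the result is an $R$-profile.

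**Proof:** Give each $i\in R-d$ the load $t_i$. The agent $o$ takes whatever is left after the choices below.

Suppose $d\in W-R$. Give the other agents of $W-R$ the loads $c_i$. If $k>c_d$, then (A) applies before and after the move. If $k\le c_d$, then (B) applies before and after the move, with $o$ as its distinguished agent.

Suppose $d\notin W-R$. Then $x=e(R)-(k-\ell_d^R)$ is non-negative, by rule b) and because $u$ is not oversized. If $x\ge2^p-1$, give the agents of $W-R$ the loads $c_i$ and use (A). If $x\le2^p-2$, give them load 1 and use (B) with the agent $d$. In both cases the condition used still holds after the move. □

**Theorem 3.2** Under (7), the strengthened Complete $p$-ACM inequality defines a non-trivial facet of $H$.

**Proof:** Fix two outside agents $o$ and $o'$. Give one job to $o'$ and all others to $o$. Then $s'=1$ if that job is $j_\emptyset$, and $s'=2$ if it is $j_{\{1\}}$. The slack of a trivial inequality takes only the values 0 and 1, so it is not proportional to $s'$.

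Let $F$ be an affine function vanishing at the tight assignments. By Lemma 2.1, it remains to show that $F$ is a multiple of $s'$. For a cell $u=(i,k)$, let $a_u(j)$ be the coefficient of $z_{ijk}$ in $F$. Fix an ordinary job $j^\circ$. Using (3), we may assume that $a_u(j^\circ)=0$ for all $u$.

*Step I: For cells of load less than $n$, the value $a_u(j)$ depends only on $j$ and on whether $j$ is visible at $u$.*

Let $j\ne j^\circ$, and let $u,v$ be two cells of a flexible profile. Suppose that $j$ is visible at both, or invisible throughout the profile. Take a parking, and withdraw $j$ if it is parked. Put $j$ and $j^\circ$ into free places of $u$ and $v$, in either order, and complete both assignments in the same way. Both are tight, so

$$a_u(j)=a_v(j).\tag{10}$$

Two core cells of different agents lie in a common core profile. If $j_R$ is invisible at both, this can be chosen to be an $R$-profile. Every agent of $W$ has a core cell where $j$ is visible and, if $j$ is special, one where it is invisible. So two core cells of the same agent can be compared through another agent. Thus (10) proves the claim for core cells.

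We now link an arbitrary cell $u=(d,k)$ with $k<n$ to a core cell. Suppose $j_R$ is hidden at $u$, and let $i\in W-d$. There is a flexible profile $\Pi(R,i)$ that contains $u$ and a core cell of $i$, has $R$ as its set of long agents, and has $j_R$ invisible throughout. If $u$ is not oversized, this is Lemma 3.2. If $u$ is oversized, then $R=W\cap\{d\}$, and we use (C1) with $i$ left open.

Put $R_u=\{d\}$ if $u$ is long, and $R_u=\emptyset$ otherwise. The job $j_{R_u}$ is always hidden at $u$. We apply (10) in three cases.

i) Let $j=j_R$ be invisible at $u$, and take any $i\in W-d$. If $j$ is hidden at $u$, use $\Pi(R,i)$. Otherwise $j=j_\emptyset$ and $u$ is heavy. Then use $\Pi(\{d\},i)$, throughout which $j_\emptyset$ is invisible.

ii) Let $j$ be ordinary, or let $j=j_R$ be visible at $u$ with $R\not\subseteq\{d\}$. Choose $i\in W-d$, with $i\in R$ in the second case. In $\Pi(R_u,i)$ the agent $i$ is short, so $j$ is visible at its core cell.

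iii) Let $j=j_R$ be visible at $u$ with $R\subseteq\{d\}$. Then $R\ne R_u$, which forces $d\in W$ and $k\le K_d$. Choose $i\in W-d$ with $t_i$ smallest. The job $j$ is visible at $(i,t_i)$. Note that $t_d+e(\{d,i\})=K_d-1$. So if $k<K_d$, the job $j_{R_u\cup\{i\}}$ is hidden at $u$, and we use $\Pi(R_u\cup\{i\},i)$. If $k=K_d$, we use (C2) with the set $\{d,i\}$, closing a third agent of $W$.

This completes Step I.

*Step II: The remaining coefficients.*

By Step I, (1) and the equations in (2), every assignment satisfies

$$F=\gamma+\sum_{i\in M}b_i(k_i)+\sum_R\lambda_R\eta_R$$

for some constants $\gamma$, $\lambda_R$ and functions $b_i$ with $b_i(0)=0$. Since $\sum_ik_i=n$, we may subtract a common multiple of $k$ from all the $b_i(k)$, adjusting $\gamma$, so that $b_{o'}(1)=0$. In a tight assignment with an $R$-profile, $\eta_R=1$ and every other $\eta_{R'}$ is zero. Hence $\sum_ib_i(k_i)$ has the same value on all flexible $R$-profiles.

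Let $u=(d,k)$ with $d\in W$, $2\le k\le n-p+1$ and $k\ne t_d$. Apply Lemma 3.2 with $R_u$ and $o$, and move one job from $d$ to $o'$. This gives $b_d(k)=b_d(k-1)$. So $b_d$ has one value $b_d^-$ on $[1,t_d-1]$ and one value $b_d^+$ on $[t_d,n-p+1]$.

Next let $d$ be an outside agent and $1\le k\le n-p$. Apply Lemma 3.2 with $R=\emptyset$, and move one job from $d$ to agent 1, which stays short. Again $b_d(k)=b_d(k-1)$, so $b_d$ vanishes on $[0,n-p]$.

The core profiles now give

$$\gamma+\sum_{i\in W-R}b_i^-+\sum_{i\in R}b_i^++\lambda_R=0\qquad(R\subseteq W).\tag{11}$$

Let $R\ne\emptyset$ and $i\in W-R$. Take the profile (C2) that closes $i$ and gives the remaining $e(R)+1\le n-p$ jobs to $o$. All the $\eta_{R'}$ vanish on its tight assignments. Comparison with (11) gives $\lambda_R=-b_i^-$.

Since $p\ge3$, any two agents of $W$ are avoided by some singleton $R$. So all the $b_i^-$ have a common value $-\lambda$, and $\lambda_R=\lambda$ for $R\ne\emptyset,W$. Comparing (11) for $\{i'\}$ and $\{i,i'\}$ gives $b_i^+=-\lambda$. Then (11) gives $\gamma=(p-1)\lambda$, and $\lambda_R=\lambda$ for all $R$. By (9),

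$$F-\lambda s'=\sum_i\big(b_i(k_i)+\lambda\,\omega_i(k_i)\big).$$

The only terms not yet known to vanish belong to oversized cells and to cells of load $n$. Each such cell occurs in a tight assignment containing no other such cell: use (C1), or give all jobs to one agent. These terms therefore vanish too, and $F=\lambda s'$. □

**Remark 3.1** The bound on $t_i$ in (7) cannot be relaxed all the way to that of [8]. Take $p=6$, all $t_i=12$, $m\ge8$ and $n>72$. At an outside cell of load $n-39$, the 42 jobs $j_R$ with $|R|\le3$ are hidden, and only 39 jobs can be served elsewhere. So $h\ge3$ and $s'\ge1$ whenever this cell is used. The tight assignments thus satisfy $y_{o,n-39}=y_{o',n-39}=0$. As in Theorem 3.1, the face is not a facet.

## 4.0 Concluding Remarks

The two main claims of [8] fail for different reasons. The Complete $p$-ACM inequality is valid, but its face lies in two distinct faces defined by variable upper bounds. The completeness claim overlooks facets that arise from subadditive functions of the loads. By Corollary 2.1, for $m\ge3$ these need integer assignment coefficients whose range grows linearly with $n$.

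Adding the terms (8) turns the Complete inequality into a facet under (7). These hypotheses are more restrictive than those stated in [8], and we have not determined the weakest ones under which Theorem 3.2 holds. Nor have we examined whether the Partial $p$-ACM inequalities of [8] are facets. Since they have 0-1 assignment coefficients, they cannot restore completeness.
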